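# MINIMAX LIMIT OF LARGE DIMENSIONAL OUTLIER REJECTION WITH FEW GAUSSIAN OUTLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In large dimension, Maronna's M-estimator responds to a few random outliers through the single number $\tau=\frac1N\operatorname{tr}T$, where $T$ is the outlier covariance whitened by that of the legitimate data. We determine how much better any procedure can do. We consider $n$ complex Gaussian samples of dimension $N\sim cn$, $0<c<1$, of which $k=n^{o(1)}$ are outliers. The covariances are unknown and arbitrarily conditioned, $T$ is bounded, and $\tau=1+O(\sqrt{\log n/n})$. The minimax threshold for identifying the outliers is

$$(1-c)N(\tau-1)^2+(k-1)\big(s-\log(1+s)\big)\sim2\log n,\qquad s=\tfrac{1-c}{N}\operatorname{tr}(T-I)^2 .$$

Above it, an exhaustive search finds every outlier. Below it, in the worst case, no procedure finds even one. Ranking the samples by Maronna's distances has the threshold obtained by deleting the second term. When $k\to\infty$ and $s\le1/(8\log k)$, no polynomial-time rule improves on that threshold, unless the planted clique conjecture fails.

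***Index Terms*—** Robust estimation, outliers, random matrix theory, minimax bounds, planted clique.

## 1. INTRODUCTION

Random matrix theory now describes robust estimators of scatter accurately when the dimension $N$ is comparable to the sample size $n$. Maronna's estimator [3] was treated for elliptical data in [4], and for data with outliers by Morales-Jimenez, Couillet and McKay [1, 2]. They showed that a few outliers of covariance $D$, among samples of covariance $C$, receive a weight determined by $\frac1N\operatorname{tr}DC^{-1}$. If this trace equals one, the outliers are weighted like legitimate samples, however different $D$ is from $C$. Regularized estimators were later analyzed in [5], and screening by robust weights was tested in [6].

These works concern particular estimators, and leave open whether the trace criterion is a limit of the method or of the problem. Kernel methods can separate large classes by their covariances [7, 8], and mixtures with an unknown common covariance can be separated by their means [9]. Neither line of work gives the limit for a small group of outliers. The closest sharp result is that of Hajek, Wu and Xu [10], for a hidden block in a matrix whose entries are independent and have known laws. Blocks of increased variance are studied in [11].

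In this work we find the exact minimax threshold for $n^{o(1)}$ Gaussian outliers with bounded relative covariance, in the critical window of the trace. There are three conclusions:

1. For $o(\log n)$ outliers, no procedure improves on the threshold of Maronna's distances.
2. Beyond an explicit multiple of $\log n$, outliers can be removed exactly even when the trace equals one.
3. In a range where such improvements exist, achieving them in polynomial time would solve the planted clique problem.

The lower bounds cover all procedures. This does not follow from invariance: the Hunt–Stein theorem fails for the full linear group, and affine equivariance can have a statistical cost [13]. We use the triangular group, as Giri and Kiefer did for Hotelling's test [12], and build a random $D$ under which the additional triangular invariants carry no information. The reduction combines this construction with the rejection sampling technique of [14, 15].

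## 2. PROBLEM STATEMENT

Let $O$ be a uniformly random $k$-subset of $\{1,\dots,n\}$. Given $O$, the columns of $Y=[y_1,\dots,y_n]\in\mathbb C^{N\times n}$ are independent, with

$$y_i\sim\mathcal{CN}(0,C)\quad(i\notin O),\qquad y_i\sim\mathcal{CN}(0,D)\quad(i\in O).$$

This is the Gaussian case of [1, Corollary 1], with the order of the samples hidden.

**Assumption 1.** *As $n\to\infty$, $c_n=N/n\to c\in(0,1)$, $k\ge1$ and $\log k=o(\log n)$.*

For $T=C^{-1/2}DC^{-1/2}$, define

$$\mu(T)=\sqrt{(1-c_n)N}\,\Big(\frac1N\operatorname{tr}T-1\Big),\qquad s(T)=\frac{1-c_n}{N}\operatorname{tr}(T-I)^2 .$$

**Assumption 2.** *Sequences $\mu_n=O(\sqrt{\log n})$ and $0\le s_n=O(1)$ are given. The pair $(C,D)$ lies in the set $\Theta_n$ of positive definite pairs with*

$$\|C\|,\|D\|\le1,\quad\|T\|\le K,\quad|\mu(T)-\mu_n|\le n^{-1/4},\quad|s(T)-s_n|\le n^{-1/4}.$$

*Here $K$ is any constant that is large enough in terms of $c$ and $\sup_ns_n$.*

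A *rule* is a possibly randomized map from $Y$ to a set $\hat O$ of indices. It may use $k$, $\mu_n$ and $s_n$.

Maronna's estimator $\hat C_N$ and its distances $x_i$ solve

$$\hat C_N=\frac1n\sum_{i=1}^nu(x_i)y_iy_i^\dagger,\qquad x_i=\frac1Ny_i^\dagger\hat C_N^{-1}y_i .$$

**Assumption 3.** *The function $u$ is positive, continuous and non-increasing, and $\phi(x)=xu(x)$ increases strictly to a limit in $(1,1/c)$. For some $\lambda\in(0,1)$, $x^\lambda u(x)$ is non-decreasing near $x_0=\phi^{-1}(1)$.*

Both weight functions used in [1] qualify. *Maronna's rule* $\hat O_{\rm M}$ returns the indices of the $k$ largest $x_i$ if $\mu_n\ge0$, and of the $k$ smallest otherwise.

## 3. MAIN RESULTS

Set $h(x)=x-\log(1+x)$ and

$$\mathcal I_n=\mu_n^2+(k-1)h(s_n).$$

The optimal rule is built from the hat matrix and its standardization,

$$P=Y^\dagger(YY^\dagger)^{-1}Y,\qquad G=\sqrt{\frac{n}{c_n(1-c_n)}}\,(P-c_nI).$$

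For index sets $\emptyset\ne R\subset S$, let $p$ be the number of two-element subsets $\{i,j\}$ of $S$ that meet $R$. Let $v$ be the mean of $|G_{ij}|^2$ over these pairs, and put

$$\Lambda(R,S)=\sum_{i\in R}G_{ii}^2+2p\,h\big((v-1)_+\big),$$

where the last term is zero if $p=0$. Call $S$ *suspicious* if $|S|\le n^{1/11}$ and

$$\Lambda(R,S)\ge(2+\delta)|R|\log n\quad\text{for every nonempty }R\subset S.$$

Let $\hat O_\delta$ be a suspicious set of maximum size. This rule uses none of $k,\mu_n,s_n$.

**Theorem 1 (Minimax Threshold).** *Let Assumptions 1–2 hold and fix $\delta\in(0,1)$. There is a prior $\Pi_n$ on $\Theta_n$ such that:*

*(i) If $\mathcal I_n\ge(2+2\delta)\log n$, then $\mathbb P(\hat O_\delta=O)\to1$ uniformly on $\Theta_n$.*

*(ii) If $\mathcal I_n\le(2-\delta)\log n$ and $(C,D)\sim\Pi_n$, then every rule returning at most $k'=n^{o(1)}$ indices satisfies $\mathbb P(\hat O\cap O=\emptyset)\to1$.*

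The number $h(s)$ is the Kullback–Leibler divergence of $\mathcal{CN}(0,1+s)$ from $\mathcal{CN}(0,1)$, so the second term of $\mathcal I_n$ has the form found in [10]. Maronna's rule makes no use of this term.

**Theorem 2 (Maronna's Threshold).** *Let Assumptions 1–3 hold and fix $\delta\in(0,1)$. Uniformly on $\Theta_n$:*

*(i) If $\mu_n^2\ge(2+\delta)\log n$, then $\mathbb P(\hat O_{\rm M}=O)\to1$.*

*(ii) If $\mu_n^2\le(2-\delta)\log n$, then $\mathbb P(\hat O_{\rm M}\cap O=\emptyset)\to1$.*

Comparing the two theorems gives the following.

- For $k=o(\log n)$ the thresholds coincide, so the trace criterion of [1] cannot be improved.
- For $\mu_n=0$ and $s_n\to s>0$, the outliers become identifiable at $k\sim2\log n/h(s)$.

The prior $\Pi_n$ uses very ill-conditioned matrices $C$, which the assumptions of [1] permit. If a rule is invariant under $Y\mapsto AY$ for invertible $A$, then Theorem 1(ii) holds for it at any prescribed $C$, with only $D$ random.

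The rule $\hat O_\delta$ is an exhaustive search, and the next result indicates that this cannot be avoided in general. In the planted clique problem $\mathrm{PC}(m,k,\rho)$, one must find a uniformly placed $k$-clique in a graph on $m$ vertices whose other edges appear independently with probability $\rho$. The planted clique conjecture implies that, for $\rho=1/2$ and $k=m^{o(1)}$, every polynomial-time algorithm succeeds with vanishing probability. We count real arithmetic, elementary functions, and Gaussian or uniform draws as unit operations. The parameters are supplied to the algorithms.

**Theorem 3 (Computational Threshold).** *Let Assumptions 1–2 hold, with $k\to\infty$ and $\mu_n^2\le(2-\delta)\log n$ for a fixed $\delta\in(0,1)$. Let $0<\rho_n\le\frac34k^{-3s_n}$. There is $a>0$ such that any polynomial-time rule yields a polynomial-time algorithm solving $\mathrm{PC}(\lfloor n^a\rfloor,k,\rho_n)$ with probability at least*

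$$\inf_{\Theta_n}\mathbb P(\hat O=O)-o(1).$$

One may take $\rho_n=1/2$ whenever $s_n\le1/(8\log k)$. In this range, the conjecture makes Maronna's threshold optimal among polynomial-time rules, constant included. The range contains $k=\lceil\log^2n\rceil$, $s_n=1/(8\log k)$, where $\hat O_\delta$ succeeds even with $\mu_n=0$. For constant $s_n>0$, the conclusion requires hardness of planted clique at the lower density $\frac34k^{-3s_n}=n^{-o(1)}$.

Finally, [1] judges an estimator by comparison with the outlier-free sample covariance matrix $\hat\Sigma^o=\frac1n\sum_{i\notin O}y_iy_i^\dagger$. Let $\hat\Sigma=\frac1nYY^\dagger$ and, for a Hermitian estimator $\hat C$, define

$$\mathcal L(\hat C)=\big\|\hat\Sigma^{-1/2}(\hat C-\hat\Sigma^o)\hat\Sigma^{-1/2}\big\|.$$

**Corollary 1 (Distance to the Oracle).** *In case (i) of Theorem 1, discarding $\hat O_\delta$ gives $\mathcal L=0$ with probability tending to one. In case (ii), every estimator has $\mathcal L\ge c/2-o_{\mathbb P}(1)$, and $(1-c/2)\hat\Sigma$ attains this bound.*

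## 4. NUMERICAL DISCUSSION

We evaluate the asymptotic thresholds at $c=0.2$, the ratio used in [1]. A common scaling of $C$ and $D$ is immaterial.

First take $[C]_{ij}=0.9^{|i-j|}$, as in [1], and white outliers scaled so that $\frac1N\operatorname{tr}DC^{-1}=1$, that is, $D\simeq0.105\,I$. Then $s\simeq0.396$ and $h(s)\simeq0.0623$. Maronna's rule finds no outlier, while $\hat O_\delta$ finds them all once $k$ exceeds about $32\log n$.

Next take $C=I$, and let $D$ have one tenth of its eigenvalues equal to $5.5$ and the rest equal to $0.5$. The traces agree and $C$ is white, which is the case in which [1] finds no rejection. Here $s=1.8$ and $h(s)\simeq0.770$, so about $2.6\log n$ outliers suffice for exact removal.

By Theorem 1(ii), neither constant can be lowered uniformly over the corresponding class $\Theta_n$.

## 5. CONCLUSION

For $n^{o(1)}$ Gaussian outliers, the information available for rejection is the sum of a trace term and a term due to pairs of outliers. Maronna's distances extract all of the first and none of the second. In the range of Theorem 3, improving on their threshold is as hard as finding a planted clique. The exact constant for well-conditioned $C$, and for polynomially many outliers, is not determined here.

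## A. DERIVATION OF THE RESULTS

We write $c,\mu,s$ for $c_n,\mu_n,s_n$ and set $\epsilon=1/100$. The letter $\kappa$ denotes constants, and "w.h.p." means with probability tending to one. The set $O$ is fixed unless we average over it.

The letter $Z$ denotes a GUE matrix, with density proportional to $e^{-\operatorname{tr}Z^2/2}$. Its diagonal entries are $\mathcal N(0,1)$ and its other entries are $\mathcal{CN}(0,1)$. A collection of entries is *tame* if all have modulus at most $n^\epsilon$, and $\mathcal B$ is the event that $G$ is tame.

Factor $Y=LQ^\dagger$, with $L$ lower triangular with positive diagonal and $Q^\dagger Q=I_N$. Then $P=QQ^\dagger$. Let $\mathbb P_0$ be the Haar law of $Q$, which is its law without outliers.

### A.1. Small blocks of the hat matrix

Call a random rank-$N$ projection *$V$-symmetric* if its law is invariant under conjugation by the unitaries fixing the coordinate vectors indexed by $V$. In our model, $P$ is $O$-symmetric.

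**Lemma 1.** *Let $P$ be $V$-symmetric, $V\subset S$ and $|S|\le n^{1/10}$. The following hold uniformly, conditionally on a tame value of $G_{VV}$.*

*(a) Each entry outside $V\times V$ satisfies $\mathbb P(|G_{ij}|>t)\le\kappa e^{-t^2/\kappa}$, so $\mathcal B$ holds w.h.p. Also, w.h.p.,*

$$\max_i\sum_{j\notin V\cup\{i\}}|P_{ij}|^4\le\kappa/n .$$

*(b) If $F\ge0$ depends only on the entries in $(S\times S)\setminus(V\times V)$, then*

$$\mathbb E[F(G)1_{\mathcal B}]=(1+o(1))\,\mathbb E[F(Z);\ \text{those entries of }Z\text{ are tame}].$$

*Proof.* (a) The conditional law is still $V$-symmetric. Hence $(P_{ij})_{j\notin V\cup\{i\}}$ has a uniformly distributed direction, and its norm is at most one. For $j\notin V$, $P_{jj}$ has the law of $x^\dagger P_{V^cV^c}x$, with $x$ an independent uniform unit vector. The mean of this form over $x$ is $c+O(|V|/n)$. Now apply concentration on the sphere to a coordinate, to this form, and to $\|x\|_4$, noting that $\mathbb E\|x\|_4^4=O(1/n)$.

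(b) Suppose $Q_VQ_V^\dagger=Q'_VQ_V'^\dagger$, where subscripts select rows. After a right rotation, $Q_V=Q'_V$. Then $Q_{V^c}$ and $Q'_{V^c}$ have the same Gram matrix, so they differ by a left rotation. Thus the symmetry group is transitive on projections with given $P_{VV}$, and the conditional law of $P$ is the same as under $\mathbb P_0$.

Let $r=|S|$. Under $\mathbb P_0$, $P_{SS}$ has density proportional to $\det(B)^{N-r}\det(I-B)^{n-N-r}$ [17]. Substitute $B=cI+\sqrt{c(1-c)/n}\,H$ with $H$ tame, so that $\|H\|_F\le n^{0.11}$. The log-density is

$$\text{const}-\tfrac12\operatorname{tr}H^2+O\Big(\frac{r^{3/2}\|H\|_F+\|H\|_F^3}{\sqrt n}+\frac{r\|H\|_F^2}{n}\Big),\tag{1}$$

and the error is $o(1)$. Both $G_{SS}$ and $Z$ are tame w.h.p., so their densities have ratio $1+o(1)$ uniformly on tame matrices. The same holds for $G_{VV}$, and therefore for the conditional densities. Finally, (a) gives $\mathbb P_0(\mathcal B\mid G_{SS})=1-o(1)$ for tame $G_{SS}$. ∎

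**Lemma 2.** *Uniformly on $\Theta_n$, there is a coupling under which, w.h.p.,*

$$\|G_{OO}-\mu I-\sqrt{1+s}\,Z\|_F\le n^{-1/11}.$$

*Proof.* Since $P$ is unchanged by whitening, take $C=I$ and $D=T$. Let $X$ and $A$ collect the legitimate and outlying columns. Then $P_{OO}=B(I+B)^{-1}$, with $B=A^\dagger(XX^\dagger)^{-1}A$.

By the Schur complement property of Wishart matrices [18, Thm. 3.2.11], whose proof is the same over $\mathbb C$, $B$ has the law of

$$(A^\dagger A)^{1/2}U^{-1}(A^\dagger A)^{1/2},$$

where $U$ is an independent standard $k\times k$ Wishart matrix with $n-N$ degrees of freedom.

We use Yurinskii's coupling [19, Ch. 10]. If $\zeta_j\in\mathbb R^d$ are independent and centered, and $dt^{-3}\sum_j\mathbb E\|\zeta_j\|^3\to0$, then $\sum_j\zeta_j$ is w.h.p. within $3t$ of a suitably coupled Gaussian vector with the same covariance.

Both $A^\dagger A$ and $U$ are sums of independent matrices $xx^\dagger$, $x\sim\mathcal{CN}(0,I_k)$, with bounded coefficients, and $xx^\dagger-I$ has the covariance of $Z$. After centering and dividing by $\sqrt n$, the coupling applies with $d=k^2$, $t=n^{-1/10}$ and third-moment sum $O(k^3/\sqrt n)$.

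Put $\tau_j=\frac1N\operatorname{tr}T^j$. We obtain $B=\frac c{1-c}(I+E)$, where w.h.p., in Frobenius norm,

$$E=(\tau_1-1)I+\sqrt{\tau_2/N}\,Z_1-Z_2/\sqrt{n-N}+O(n^{-3/5})$$

for independent GUE matrices $Z_1,Z_2$. Hence $G_{OO}=\sqrt{(1-c)N}\,E+O(n^{-1/2+o(1)})$. The claim follows because $(1-c)\tau_2+c=1+s+O(n^{-1/4})$. ∎

In particular, $\mathcal B$ holds w.h.p., uniformly on $\Theta_n$.

### A.2. Proof of Theorem 1(i)

*The set $O$ is suspicious.* Put $t=\log k+\log\log n=o(\log n)$. By Lemma 2, w.h.p.,

$$\max_{i\in O}|G_{ii}-\mu|=O(\sqrt t).\tag{2}$$

Let $k\ge2$ and $R\subset O$ with $|R|=r$. Then $p\ge r(k-1)/2$. A mean of $p$ standard exponential variables is below $1-x$ with probability at most $e^{-px^2/2}$. For $x=2\sqrt{t/(k-1)}$ this is at most $e^{-rt}$, and $\sum_{r\ge1}k^re^{-rt}\to0$. Hence, w.h.p. and for all $R$ at once,

$$v-1\ge s-O\big(\sqrt{t/(k-1)}\big).$$

Since $h(x)\ge x^2/(2+2x)$, the function $\sqrt h$ is Lipschitz on $[0,\infty)$. Therefore

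$$\sqrt{\Lambda(R,O)/r}\ge\sqrt{\mathcal I_n}-O(\sqrt t).$$

For $k=1$ this follows from (2) alone. So $O$ is suspicious w.h.p.

*No other set of size at least $k$ is suspicious.* For such a set $S$, let $R=S\setminus O$ and $r=|R|\ge1$. Since $|O\setminus S|\le r$, there are at most $(n(k+1))^r$ such sets for each $r$. The statistic $\Lambda(R,S)$ uses no entry of $G_{OO}$.

For GUE entries, Chernoff's bound gives $\mathbb P(p\,h((v-1)_+)>y)\le e^{-y}$, and so $\mathbb Ee^{\theta\Lambda/2}\le(1-\theta)^{-r/2-1}$ for $0<\theta<1$. Choose $\theta(1+\delta/2)=1+\delta/4$. Applying Lemma 1(b) to $O\subset O\cup R$, the probability that $\mathcal B$ holds and some such $S$ is suspicious is at most

$$2\sum_{r\ge1}(n(k+1))^r(1-\theta)^{-r/2-1}n^{-(1+\delta/4)r}\to0.\qquad∎$$

### A.3. The least favorable prior

For $1\le j\le N$, put $n_j=n-j+1$ and

$$w_j=\frac{n(n-N)}{n_j(n_j-1)}\le\frac1{1-c},\qquad W=\operatorname{diag}(w_j).$$

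Telescoping gives

$$\sum_jw_j=N,\qquad n_jw_j+\sum_{i>j}w_i=n.\tag{3}$$

Let $\beta=\mu/\sqrt{(1-c)N}$. Set $d=\lceil(1-c)^3N/(16s)\rceil$, or $d=n$ if $s=0$, and let $\eta=\sqrt{sd/((1-c)N)}$. Then $d\ge n/\kappa$ and $\eta\le(1-c)/4+o(1)$. For a standard complex Gaussian $N\times d$ matrix $\Gamma$, define

$$T_0=I+\beta W+\eta E,\qquad E=W^{1/2}\big(\Gamma\Gamma^\dagger/d-I\big)W^{1/2}.$$

Independently, let $g$ be lower triangular with independent entries. For $j\le i$, $\log|g_{ij}|$ is uniform on $[-(2j+1)n^3,-2jn^3]$. The phase is zero for $j=i$ and uniform for $j<i$. Set

$$(C,D)=(gg^\dagger,\ gT_0g^\dagger).$$

This pair lies in $\Theta_n$ w.h.p. Indeed, $T$ is unitarily similar to $T_0$, $\|g\|\to0$, and $I/2\preceq T_0\preceq KI$ w.h.p. The variable $\operatorname{tr}E$ is centered with variance $O(1)$. By (3), $\|E\|_F^2$ has mean $N^2/d$. Its variance is $O(N^3/d^2)=O(n)$, because entries with disjoint indices are independent and $\mathbb E|E_{ij}|^4=O(d^{-2})$. So $\mu(T_0)-\mu$ and $s(T_0)-s$ are $O_{\mathbb P}(\sqrt{\log n/n})$.

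Let $\Pi_n$ be the law of $(C,D)$ conditioned on $\Theta_n$. The conditioning costs $o(1)$ in total variation, and we ignore it below.

For an index set $R$, let $\ell_R$ be the density of $\mu I+\sqrt{1+s}\,Z$ relative to $Z$, evaluated at $G_{RR}$. It is a product over the entries on and above the diagonal. By Lemma 1(b), $\mathbb E_0[\ell_O1_{\mathcal B}]\to1$.

**Lemma 3.** *Under $\Pi_n$, the law of $Y$ is within $o(1)$ in total variation of that of $gQ^\dagger$, where $Q$ is independent of $g$ and has $\mathbb P_0$-density proportional to $\ell_O1_{\mathcal B}$.*

*Proof.* **Step 1: from columns to rows.** Write $Y=gY_0$, where the legitimate columns of $Y_0$ are standard Gaussian and its outlying columns are

$$(I+(\beta-\eta)W)^{1/2}\,\Xi+\sqrt{\eta/d}\;W^{1/2}\Gamma\,\Xi'.$$

Here $\Xi$ and $\Xi'$ are independent standard Gaussian matrices of sizes $N\times k$ and $d\times k$. Given $\Gamma$, these columns are i.i.d. $\mathcal{CN}(0,T_0)$, as required.

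Condition on $\Xi'$ instead. The columns of $Y_0^\dagger$ are then independent Gaussian vectors. The $j$-th has covariance $I_n+w_j\Delta$, with $\Delta$ placed in the block $O\times O$ and

$$\Delta=\frac M{\sqrt{(1-c)N}},\qquad M=\mu I+\sqrt s\cdot\sqrt d\,\big(\Xi'^\dagger\Xi'/d-I\big).$$

Expand the Wishart density, proportional to $\det(B)^{d-k}e^{-\operatorname{tr}B}$, at $B=dI+\sqrt d\,H$. This gives (1) again, so $\sqrt d(\Xi'^\dagger\Xi'/d-I)$ is within $o(1)$ of GUE in total variation (compare [16]). We may therefore take $M=\mu I+\sqrt s\,Z$, conditioned on $\|M\|_F\le n^{\epsilon/4}$, an event of probability $1-o(1)$.

**Step 2: the density of $Q$ given $M$.** The columns $q_j$ of $Q$ arise by Gram–Schmidt from those of $Y_0^\dagger$. Let $z_j$ be the restriction of $q_j$ to $O$, and put $\Omega_j=I_k-\sum_{i<j}z_iz_i^\dagger$.

Given its predecessors, $q_j$ is the direction of a Gaussian vector in their orthogonal complement, which has dimension $n_j$. The direction $q$ of a $\mathcal{CN}(0,\Sigma)$ vector in that dimension has density $(\det\Sigma)^{-1}(q^\dagger\Sigma^{-1}q)^{-n_j}$ relative to the uniform law. By Woodbury's identity, the $\mathbb P_0$-density $p_M$ of $Q$ therefore satisfies

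$$\log p_M=-\sum_j\Big[\log\det(I+w_j\Delta\Omega_j)+n_j\log\big(1-w_jz_j^\dagger(I+w_j\Delta\Omega_j)^{-1}\Delta z_j\big)\Big].\tag{4}$$

Let $\mathcal E$ be the event that $\mathcal B$ holds and

$$\max_{j\le N}\|z_j\|^2\le n^{\epsilon-1},\qquad\max_{j\le N+1}\|\Omega_j-(n_j/n)I\|\le n^{\epsilon-1/2}.$$

Under $\mathbb P_0$, each $\Omega_j$ is a block of a Haar projection. Entrywise concentration, as in Lemma 1(a), gives $\mathbb P_0(\mathcal E^c)\le\exp(-n^{3\epsilon/4})$.

The Kullback–Leibler divergence of $Y_0$ given $M$ from a standard Gaussian matrix is $O(N\|\Delta\|_F^2)=O(n^{\epsilon/2})$. By the data processing inequality,

$$\mathbb P(\mathcal E^c\mid M)\le\frac{O(n^{\epsilon/2})+\log2}{\log(1/\mathbb P_0(\mathcal E^c))}\to0 .$$

On $\mathcal E$, expand (4) in $\Delta$, using $\|\Delta\|_F\le n^{\epsilon-1/2}$. Up to an error $O(n^{4\epsilon-1/2})$, it equals

$$\sum_jw_j\big(n_jz_j^\dagger\Delta z_j-\operatorname{tr}\Delta\Omega_j\big)+\sum_jw_j^2\Big(\tfrac12\operatorname{tr}(\Delta\Omega_j)^2-n_jz_j^\dagger\Delta\Omega_j\Delta z_j\Big).$$

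By (3), the first sum is exactly

$$n\sum_jz_j^\dagger\Delta z_j-N\operatorname{tr}\Delta=\operatorname{tr}MG_{OO}.$$

This is the purpose of the weights $w_j$: the sum depends on $Q$ only through $P$.

In the second sum, replacing $\Omega_j$ by $(n_j/n)I$ costs $O(n^{4\epsilon-1/2})$ and leaves

$$\sum_j\alpha_j\Big(\tfrac12\operatorname{tr}\Delta^2-nz_j^\dagger\Delta^2z_j\Big),\qquad\alpha_j=\Big(\frac{n-N}{n-j}\Big)^2.$$

The $\alpha_j$ increase, are at most one, and sum to $(1-c)N+O(1)$. Summation by parts on $\mathcal E$ gives

$$\Big\|\sum_j\alpha_j(z_jz_j^\dagger-I/n)\Big\|\le2n^{\epsilon-1/2}.$$

So the second sum is $-\frac12\operatorname{tr}M^2+o(1)$. Uniformly on $\mathcal E$,

$$p_M=(1+o(1))\exp\big(\operatorname{tr}MG_{OO}-\tfrac12\operatorname{tr}M^2\big).$$

The average of this exponential over the unconditioned $M=\mu I+\sqrt s\,Z$ is $\ell_O$. The density of $Q$ is thus at most $(1+o(1))\ell_O1_{\mathcal B}$ on $\mathcal E$, an event of probability $1-o(1)$. Since $\ell_O1_{\mathcal B}$ has mass $1+o(1)$, the two are $o(1)$ apart in $L^1(\mathbb P_0)$.

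**Step 3: the triangular factor is uninformative.** Write $Y_0=L_0Q^\dagger$. W.h.p. the singular values of $L_0$ lie in $[1,n]$, and then so does its diagonal. Fix such an $L_0$. We have

$$(gL_0)_{ij}=(L_0)_{jj}(g_{ij}+\zeta_{ij}),$$

where $\zeta_{ii}=0$ and $\zeta_{ij}$ depends only on $(g_{il})_{l>j}$. Moreover, $|\zeta_{ij}|$ is at most $n^2e^{-n^3}$ times the smallest possible value of $|g_{ij}|$.

For $j<i$, $g_{ij}$ has density $1/(2\pi n^3|z|^2)$ on an annulus, so the translation changes its law by $O(n^2e^{-n^3})$ in total variation. For $j\le i$, the dilation changes it by at most $n^{-3}\log n$.

Coupling the entries successively, from right to left in each row, shows that the laws of $gL_0$ and $g$ are $O(\log n/n)$ apart. This bound is uniform in $L_0$, so $gL_0Q^\dagger$ may be replaced by $gQ^\dagger$. ∎

### A.4. Proof of Theorem 1(ii)

Let $|R|=r$, and let $\nu$ be the law under which $G_{RR}=\mu I+\sqrt{1+s}\,Z$. Gaussian integration gives, for small $\theta>0$,

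$$\log\mathbb E_\nu\ell_R^\theta=\frac{r\mu^2}2\,\frac{\theta(1+\theta)}{1-\theta s}+\frac{r^2}2\big(\theta h(s)+h(-\theta s)\big)\le\frac{\theta r}2(1+\kappa\theta)\big(\mu^2+rh(s)\big).$$

Fix $\theta$ small enough and put $b=\theta\delta/8$. By Markov's inequality, for large $n$,

$$\nu\big(\ell_R>n^{(1-\delta/4)r}\big)\le n^{-br}\quad\text{if }\mu^2+(r-1)h(s)\le(2-\delta)\log n.\tag{5}$$

Let $\bar\ell_S$ equal $\ell_S$ if $\ell_R\le n^{(1-\delta/4)|R|}$ for all $R\subset S$, and zero otherwise. By Lemma 1(b) and (5),

$$\mathbb E_0[(\ell_O-\bar\ell_O)1_{\mathcal B}]\le2\sum_{r\ge1}(kn^{-b})^r\to0.\tag{6}$$

For two sets $O,O'$ with intersection $R$, apply Lemma 1(b) to $O\cup O'$. Keep only the truncation at $R$, and integrate out the independent GUE entries outside $R\times R$. This gives

$$\mathbb E_0[\bar\ell_O\bar\ell_{O'}1_{\mathcal B}]\le(1+o(1))\,n^{(1-\delta/4)|R|}.\tag{7}$$

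If $J,J'$ are independent uniform $l$-subsets of a set of at least $n/2$ points, then $\mathbb P(|J\cap J'|\ge j)\le(2l^2/n)^j$. Hence

$$\mathbb E\,n^{(1-\delta/4)|J\cap J'|}=1+o(1)\qquad\text{for }l\le n^{\delta/10}.\tag{8}$$

Let $f_i$ be the average of $\bar\ell_O1_{\mathcal B}$ over the sets $O$ containing $i$. By (7) and (8), $\mathbb E_0f_i^2\le2n^{1-\delta/4}$.

By Lemma 3, we may treat the rule as a function of $Q$ and of independent randomness. Average over $O$, then use (6) and the Cauchy–Schwarz inequality:

$$\mathbb P(\hat O\cap O\ne\emptyset)\le o(1)+\frac{2k}n\,\mathbb E_0\sum_{i\in\hat O}f_i\le o(1)+\frac{2k}n\sqrt{2k'n^{2-\delta/4}}\to0.\qquad∎$$

### A.5. Proof of Theorem 2

We first show that the $x_i$ order the samples as the $G_{ii}$ do, up to a bounded error. By Lemmas 1 and 2,

$$\max_i|G_{ii}|=O_{\mathbb P}(\sqrt{\log n}),\qquad\frac1n\sum_iG_{ii}^2=O_{\mathbb P}(1).$$

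At an index maximizing $x_i$, we have $\hat C_N\succeq u(x_i)\hat\Sigma$, so $c\,\phi(x_i)\le P_{ii}$. The reverse inequality holds at a minimizing index. Thus $\max_i|\phi(x_i)-1|=O_{\mathbb P}(\sqrt{\log n/n})$, and all the $x_i$ are close to $x_0$.

Put $e_i=\log(u(x_i)/u(x_0))$. Near $x_0$, $\log u$ is a $\lambda$-Lipschitz function of $\log x$. Since $\log\phi(x_i)=\log(x_i/x_0)+e_i$ and $\lambda<1$, we get $\|e\|_\infty=O_{\mathbb P}(\sqrt{\log n/n})$.

By the Sherman–Morrison formula,

$$\xi_i:=\log\frac{c\,u(x_0)x_i}{1-c\,\phi(x_i)}=\log y_i^\dagger\Big(\sum_{j\ne i}\exp(e_j)\,y_jy_j^\dagger\Big)^{-1}y_i .$$

The first expression increases with $x_i$ at least as fast as $\log x_i$, so $|e_i-e_j|\le\lambda|\xi_i-\xi_j|$. Expanding the second gives, uniformly in $i$,

$$\xi_i=\log\frac{P_{ii}}{1-P_{ii}}-\sum_{j\ne i}\pi_{ij}e_j+O(\|e\|_\infty^2),\qquad\pi_{ij}=\frac{|P_{ij}|^2}{P_{ii}(1-P_{ii})}.\tag{9}$$

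With $\pi_{ii}=0$, the matrix $\pi$ is stochastic because $P^2=P$. Its stationary weights are proportional to $P_{ii}(1-P_{ii})$, and so equal $(1+o(1))/n$.

Let $\bar e$ and $\operatorname{sd}$ denote mean and standard deviation under these weights. Since $\pi$ does not increase $\operatorname{sd}$,

$$\operatorname{sd}(e)\le\lambda\operatorname{sd}(\xi)\le\lambda\operatorname{sd}(e)+O_{\mathbb P}(n^{-1/2}).$$

Hence $\sum_j(e_j-\bar e)^2=O_{\mathbb P}(1)$. Lemma 1(a), together with tameness for the columns in $O$, gives $\max_i\sum_j\pi_{ij}^2=O_{\mathbb P}(1/n)$. Applying Cauchy–Schwarz in (9), there is a random number $\xi_*$ with

$$\max_i\big|\sqrt{(1-c)N}\,(\xi_i-\xi_*)-G_{ii}\big|=O_{\mathbb P}(1).\tag{10}$$

Suppose $\mu\ge0$; the other case is symmetric. By (2), every outlier has $G_{ii}=\mu+o(\sqrt{\log n})$. By Lemma 1(b) and a union bound, w.h.p. no legitimate sample has $G_{ii}>\sqrt{(2+\delta/2)\log n}$. With (10), this proves (i).

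For (ii), let $X$ count the legitimate samples with $G_{ii}>\sqrt{(2-\delta/2)\log n}$. Conditionally on a tame $G_{OO}$, Lemma 1(b) for one and two additional indices gives

$$\mathbb E[X1_{\mathcal B}]=n^{\delta/4+o(1)},\qquad\mathbb E[X^21_{\mathcal B}]=(1+o(1))\,\mathbb E[X1_{\mathcal B}]^2 .$$

So $X>k$ w.h.p. By (10), all these samples rank above every outlier. ∎

### A.6. Proof of Theorem 3

The bound (5) applies with $r=1$. Let $a=\min\{\delta/10,\,b/2,\,1/11\}$ and $m=\lfloor n^a\rfloor$. Map the $m$ vertices into $\{1,\dots,n\}$ by a uniformly random injection. Let $V$ be its image and $O$ the image of the clique.

*Construction.* Let $\psi$ be the density, relative to $\mathcal{CN}(0,1)$, of $\mathcal{CN}(0,1+s)$ conditioned on $|z|^2\le3(1+s)\log k$. The conditioning removes mass $k^{-3}$. Also $\psi\le\frac87k^{3s}$, so $\rho_n\psi\le\frac67$.

Form a Hermitian matrix $H$ indexed by $V$, drawing its entries independently as follows:

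- On the diagonal, draw from $\mathcal N(\mu,1+s)$.
- For an edge, draw from the relative density $\psi$.
- For a non-edge, draw from the relative density $(1-\rho_n\psi)/(1-\rho_n)$.

Rejection sampling with $n$ trials per entry does this with exponentially small failure probability. The matrix $H$ is tame w.h.p., and we abort otherwise.

Put $B=cI+\sqrt{c(1-c)/n}\,H$, so that $0\prec B\prec I$, and set

$$Q_V=B^{1/2}U_1,\qquad Q_{V^c}=U_2(I_N-Q_V^\dagger Q_V)^{1/2}.$$

Here $U_1$ is $m\times N$ with orthonormal rows, $U_2$ is $(n-m)\times N$ with orthonormal columns, and the two are independent and Haar distributed. By invariance, this samples $\mathbb P_0$ conditioned on $G_{VV}=H$.

Draw $g$ as in A.3, run the rule on $Y=gQ^\dagger$, and return the preimage of $\hat O$. All steps take polynomial time.

*Analysis.* Fix $O$. The set $J=V\setminus O$ is then a uniform $(m-k)$-subset of $O^c$.

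Off-diagonal entries of $H$ outside the clique are exactly $\mathcal{CN}(0,1)$. Inside it, removing the conditioning costs at most $k^2k^{-3}\to0$ in total variation. After this change, $H$ has density $\ell_O\prod_{i\in J}\ell_{\{i\}}$ relative to GUE. By the density comparison following (1), the $\mathbb P_0$-density of $Q$, averaged over $J$, is at least

$$(1-o(1))\,\ell_Of\,1_{\mathcal B},\qquad f=\mathbb E_J\prod_{i\in J}\bar\ell_{\{i\}}.$$

Apply Lemma 1(b) to the sets $O\cup J$ and $O\cup J\cup J'$. Since $mn^{-b}\to0$, (5) gives $\mathbb E_0[\ell_Of1_{\mathcal B}]\to1$. The truncation and (8) give

$$\mathbb E_0[\ell_Of^21_{\mathcal B}]\le(1+o(1))\,\mathbb E\,n^{(1-\delta/4)|J\cap J'|}=1+o(1).$$

Therefore $\mathbb E_0[\ell_O(f-1)^21_{\mathcal B}]\to0$. The lower bound on the density of $Q$ has mass $1-o(1)$, so that density is within $o(1)$ of $\ell_O1_{\mathcal B}$ in $L^1(\mathbb P_0)$.

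By Lemma 3, the pair $(Y,O)$ is within $o(1)$ in total variation of the outlier model under $\Pi_n$. In that model the rule succeeds with probability at least $\inf_{\Theta_n}\mathbb P(\hat O=O)$. ∎

### A.7. Proof of Corollary 1

The first claim is immediate. For the second, the vectors $v_i=\hat\Sigma^{-1/2}y_i/\sqrt n$ satisfy $v_i^\dagger v_j=P_{ij}$. The statistic

$$t_i=v_i^\dagger\big(I-\hat\Sigma^{-1/2}\hat C\hat\Sigma^{-1/2}\big)v_i$$

differs from $\sum_{j\in O}|P_{ij}|^2$ by at most $\mathcal L(\hat C)P_{ii}$. On $\mathcal B$, uniformly in $i$, this sum is $c^21_{\{i\in O\}}+o(1)$ and $P_{ii}=c+o(1)$.

Hence, if $\mathcal L(\hat C)\le c/2-\gamma$ for a fixed $\gamma>0$, the $k$ largest $t_i$ identify $O$. By Theorem 1(ii), this has vanishing probability.

Finally, the nonzero eigenvalues of $\sum_{i\in O}v_iv_i^\dagger$ are those of $P_{OO}$, which are $c+o(1)$ on $\mathcal B$. So $\mathcal L((1-c/2)\hat\Sigma)=c/2+o(1)$. ∎

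## B. REFERENCES

[1] D. Morales-Jimenez, R. Couillet, and M. R. McKay, "Large dimensional analysis of Maronna's M-estimator with outliers," in *Proc. IEEE ICASSP*, 2015.

[2] D. Morales-Jimenez, R. Couillet, and M. R. McKay, "Large dimensional analysis of robust M-estimators of covariance with outliers," arXiv:1503.01245, 2015.

[3] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," *Ann. Statist.*, vol. 4, pp. 51–67, 1976.

[4] R. Couillet, F. Pascal, and J. W. Silverstein, "The random matrix regime of Maronna's M-estimator with elliptically distributed samples," arXiv:1311.7034, 2013.

[5] N. Auguin, D. Morales-Jimenez, M. R. McKay, and R. Couillet, "Large-dimensional behavior of regularized Maronna's M-estimators of covariance matrices," arXiv:1804.09912, 2018.

[6] J. Goes, G. Lerman, and B. Nadler, "Robust sparse covariance estimation by thresholding Tyler's M-estimator," arXiv:1706.08020, 2017.

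[7] R. Couillet and F. Benaych-Georges, "Kernel spectral clustering of large dimensional data," *Electron. J. Statist.*, vol. 10, 2016.

[8] D. Cohen-Steiner and A. C. de Vitis, "Spectral properties of radial kernels and clustering in high dimensions," arXiv:1906.10583, 2019.

[9] D. Davis, M. Díaz, and K. Wang, "Clustering a mixture of Gaussians with unknown covariance," arXiv:2110.01602, 2021.

[10] B. Hajek, Y. Wu, and J. Xu, "Information limits for recovering a hidden community," *IEEE Trans. Inf. Theory*, vol. 63, pp. 4729–4745, 2017.

[11] R. Kannan and S. Vempala, "Chi-squared amplification: Identifying hidden hubs," arXiv:1608.03643, 2016.

[12] N. Giri and J. Kiefer, "Local and asymptotic minimax properties of multivariate tests," *Ann. Math. Statist.*, vol. 35, pp. 21–35, 1964.

[13] Z. Chen and Y. Cherapanamjeri, "Statistical barriers to affine-equivariant estimation," arXiv:2310.10758, 2023.

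[14] Z. Ma and Y. Wu, "Computational barriers in minimax submatrix detection," *Ann. Statist.*, vol. 43, 2015.

[15] M. Brennan, G. Bresler, and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," in *Proc. COLT*, 2018.

[16] S. Bubeck, J. Ding, R. Eldan, and M. Z. Rácz, "Testing for high-dimensional geometry in random graphs," *Random Structures & Algorithms*, vol. 49, 2016.

[17] B. Collins, "Product of random projections, Jacobi ensembles and universality problems arising from free probability," *Probab. Theory Related Fields*, vol. 133, 2005.

[18] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[19] D. Pollard, *A User's Guide to Measure Theoretic Probability*, Cambridge University Press, 2002.
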